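# The Price of Coefficientwise Wavelet Confidence Bands: a Sharp Lower Bound and a Wavelet that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wavelet band assembled from simultaneous intervals for the coefficients has a diameter proportional to $\Lambda(\phi)=\sup_x\sum_k|\phi(x-k)|$. We prove that the minimum of $\Lambda$ over the real orthonormal scaling functions with $N$ vanishing moments and minimal support is $\frac{2}{\pi^2}\log N+O(1)$, and we construct a function that attains this value. For Daubechies's extremal phase function, $\Lambda\sim c_D\sqrt N$ with an explicit $c_D$. We apply this to Gaussian regression over a known Hölder ball of smoothness $s>1/2$, with $N$ large and fixed and the sample size tending to infinity. The best band of this form is then wider than the optimal band by a factor of exact order $\log N$.

## 1 Introduction

A wavelet estimator can be turned into a simultaneous confidence band in two ways:

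- one may study the supremum of the error process,
- or one may compute simultaneous intervals for the coefficients, and take the envelope of all the expansions that they allow.

For the first method, see Giné and Nickl (2010) and Bull (2012). The second is that of Tribouley (2004), who carried over to wavelets the interpolation scheme of Hall and Titterington (1988). It needs only the Bonferroni inequality. For a fixed wavelet and a known regularity $s$, it gives a diameter of the optimal order $r_n=(\log n/n)^{s/(1+2s)}$.

This optimality hides a factor that depends on the wavelet. In the regression model, Tribouley's interval at the point $x$ and the level $j$ has a length proportional to $\lambda_\phi(2^jx)$, where
$$\lambda_\phi(x)=\sum_k|\phi(x-k)|.$$
The variance of the estimator involves instead $\sum_k\phi(x-k)^2$, whose mean is 1. Thus $\lambda_\phi$ is the price of working coefficient by coefficient. The procedure accepts any wavelet with $N$ vanishing moments and support $[0,2N-1]$, and $N$ must be large if a wide range of regularities is to be covered. There are exponentially many such wavelets. We ask how far the band can be improved by choosing the best one.

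These wavelets share the same Fourier modulus and differ by their phase. Results on the modulus, such as those of Spektor and Zhuang (2017), therefore do not distinguish between them. Daubechies (1993) selected nearly linear phases numerically. The zeros that determine the possible phases were located by Kateb and Lemarié-Rieusset (1995), Shen and Strang (1996) and Temme (1997). The closest work is Shen and Strang (1998), who describe the extremal phase function by stationary phase; the order $\sqrt N$ for that function can be anticipated from their description. Nielsen (2026) studies a related question, the mean size of Daubechies wavelet packets. We know of no earlier determination of the order of $\min_\phi\sup_x\lambda_\phi(x)$.

We determine this minimum up to a bounded term. The lower bound holds for every phase, and extends to longer supports. The upper bound comes from a new choice of the zeros. Merely cancelling the nonlinear part of the phase loses a factor $\pi/2$. Our phase instead makes half a turn, on a logarithmic scale, as the frequency approaches the cut-off. We then deduce the best possible order of the diameter of a coefficientwise band.

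Section 2 sets up the wavelets and the bands. The construction and the theorems are in Section 3. Section 4 collects lemmas, and Section 5 contains the proofs.

## 2 Model and Assumptions

### 2.1 Wavelets and notation

Write $\mathcal Fg(\omega)=\int g(x)e^{-i\omega x}dx$ and $\Phi=\mathcal F\phi$. For $L\ge N\ge1$, let $\mathcal W(N,L)$ be the set of real functions $\phi$ with orthonormal integer translates such that
$$\Phi(\omega)=\prod_{j\ge1}m(2^{-j}\omega),\qquad m(\omega)=\sum_{k=0}^{2L-1}h_ke^{-ik\omega}.$$
Here the $h_k$ are real, $m(0)=1$, $|m(\omega)|^2+|m(\omega+\pi)|^2=1$, and $m$ has a zero of order at least $N$ at $\pi$. Then $\phi$ is supported in $[0,2L-1]$, and the moments of orders $0,\dots,N-1$ of the wavelet vanish.

We have $|m(\omega)|^2=P(\cos\omega)$ for a polynomial $P$ with $P(x)+P(-x)=1$ and $0\le P\le1$ on $[-1,1]$. In the class of minimal support $\mathcal D_N=\mathcal W(N,N)$, this polynomial is
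$$P_N(x)=c_N\int_{-1}^x(1-t^2)^{N-1}dt,\qquad P_N(1)=1,\qquad c_N\sim\sqrt{N/\pi}.$$
Conversely, each real filter of length $2N$ with $m(0)=1$ and $|m|^2=P_N(\cos\omega)$ defines an element of $\mathcal D_N$ (Daubechies (1992), Chapter 6). The *extremal phase* function $\phi_N^D$ is the one for which $\sum h_kz^k$ has no zero in $|z|<1$.

For continuous $g$, put $\lambda_g(x)=\sum_k|g(x-k)|$ and $\Lambda(g)=\sup_x\lambda_g(x)$. Note that
$$\|g\|_1=\int_0^1\lambda_g\le\Lambda(g),\qquad|\lambda_g-\lambda_{\tilde g}|\le\Lambda(g-\tilde g).$$

Throughout, $\delta=N^{-1/2}$. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. Statements about $\mathcal D_N$ are for $N$ large enough. Its elements are then Lipschitz, by Lemma 4(iii). We fix a smooth even function $0\le\chi\le1$, equal to 1 on $[-5\pi/4,5\pi/4]$ and supported in $(-3\pi/2,3\pi/2)$.

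### 2.2 Coefficientwise bands

We observe $Y_i=f(i/n)+\sigma\epsilon_i$, $1\le i\le n$, with independent standard Gaussian errors. To compare wavelets, we need a class of functions that does not depend on the wavelet. Let $s=s_0+s_1>1/2$, with $s_0$ an integer and $0<s_1\le1$, and let
$$H(s,M)=\{f:\mathbb R\to\mathbb R;\ |f|\le M,\ |f^{(s_0)}(x)-f^{(s_0)}(y)|\le M|x-y|^{s_1}\}.$$

Fix $0<A<B<1$ and a level $\gamma\in(0,1)$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, $\alpha_{j,k}=\int f\phi_{j,k}$ and $\hat\alpha_{j,k}=n^{-1}\sum_i\phi_{j,k}(i/n)Y_i$. The index $k$ runs over the functions whose support meets $[A,B]$. A *coefficientwise band* is
$$I(x)=\sum_k\hat\alpha_{j,k}\phi_{j,k}(x)\pm\Big(b+\sum_k\ell_k|\phi_{j,k}(x)|\Big),\tag{1}$$
where $j$, $b\ge0$ and $\ell_k\ge0$ are nonrandom and $\log n\le2^j\le\sqrt n$. It is *valid* if, for all $f\in H(s,M)$,
$$\mathbb P(|\hat\alpha_{j,k}-\alpha_{j,k}|\le\ell_k,\ \forall k)\ge\gamma\quad\text{and}\quad \mathbb P(f(x)\in I(x),\ \forall x\in[A,B])\ge\gamma.$$
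Let $D_n(\phi)$ be the infimum of $\sup_{[A,B]}|I(x)|$ over the valid bands.

**Comments**

- Tribouley's nonadaptive band is (1) with $b=0$ and $\ell_k$ a multiple of the Bonferroni half-length. We also allow any allocation of the error between the coefficients, and a separate bias correction.
- Without the constraint (1), local polynomial estimators give bands of diameter at most $C(s,M,\sigma)r_n$ for large $n$, and this order is optimal (see Tsybakov (2009)).

## 3 Construction and results

### 3.1 A lower bound for all wavelets

**Theorem 1** *For all $L\ge N\ge1$ and all $\phi\in\mathcal W(N,L)$,*
$$\|\phi\|_1\ge\frac2{\pi^2}\log\frac N{L-N+1}-C.$$

The bound concerns the mean of $\lambda_\phi$, so it applies to the mean width of the band as well as to its diameter. To keep the price bounded as $N$ grows, the support must exceed the minimal one by a fixed proportion.

### 3.2 A wavelet that attains the bound

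Besides $-1$, the polynomial $P_N$ has $N-1$ zeros. They lie outside $[-1,1]$, and they are simple because $P_N'$ vanishes only at $\pm1$. For each such zero $x$, choose a square root $w_x$ of $(1-x)/(1+x)$, subject to $w_{\bar x}=-\overline{w_x}$. These roots are not real. With $u=\tan(\omega/2)$, set
$$m(\omega)=e^{-i(N-1/2)\omega}\cos^{2N-1}(\omega/2)\prod_x(1-u/w_x).\tag{2}$$
This is a real filter of length $2N$. It satisfies $|m|^2=P_N(\cos\omega)$, because
$$\cos^2(\omega/2)(1-u^2/w_x^2)=\frac{\cos\omega-x}{1-x}.$$
So we have one sign to choose for each conjugate pair.

Lemma 5 below enumerates all but a bounded number of the zeros in the upper half-plane as $x(k)$, $k_0\le k<N/2$, where $1-x(k)^2$ is close to $e^{-2\pi ik/N}$. It also specifies a root $w(k)$ for each of them. Let $k_1$ be the largest number of the form $k_0+4l$, with $l$ an integer, not exceeding $N/2$. For $\nu\in\{0,1\}$, put
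$$a(k)=\frac{4\nu}3\Big(\frac{\log k}{\log N}-\frac12\Big),\qquad a_l=a(k_0+4l).$$
Define $\eta_l=\pm1$ recursively as the sign of $a_l+\sum_{i<l}(a_i-\eta_i)$, the sign of 0 being $+1$. Since $|a_l|\le1$, induction gives
$$\Big|\sum_{i\le l}(a_i-\eta_i)\Big|\le1.\tag{3}$$
This is the first order sigma-delta rule; see Daubechies and DeVore (2003).

For each $k=k_0+4l<k_1$, choose the four roots
$$-\eta_lw(k),\quad-\eta_lw(k+1),\quad\eta_lw(k+2),\quad\eta_lw(k+3).$$
The remaining signs are arbitrary. Call $\phi_N^{(\nu)}\in\mathcal D_N$ the resulting scaling function.

**Theorem 2** *Uniformly in $x$,*
$$\lambda_{\phi_N^{(1)}}(x)=\frac2{\pi^2}\log N+O(1),\qquad\lambda_{\phi_N^{(0)}}(x)=\frac1\pi|\sin(\pi x+\theta_N)|\log N+O(1),$$
*for some real $\theta_N$. Consequently,*
$$\min_{\phi\in\mathcal D_N}\Lambda(\phi)=\frac2{\pi^2}\log N+O(1),\qquad\min_{\phi\in\mathcal D_N}\|\phi\|_1=\frac2{\pi^2}\log N+O(1).$$

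The usual choice behaves very differently. Define
$$g_D(\omega)=\frac{\sin\omega}\pi\int_0^{\pi/2}\frac{\cos\xi\,d\xi}{(\cos\xi+\cos\omega)^2},\qquad c_D=\Big(\frac2\pi\Big)^{3/2}\int_0^\pi\Big(\sum_{j\ge1}4^{-j}g_D(2^{-j}\omega)\Big)^{1/2}d\omega.$$
The singularity of $g_D$ at $\pi/2$ is logarithmic, so $0<c_D<\infty$.

**Theorem 3** *As $N\to\infty$, $\lambda_{\phi_N^D}(x)=(c_D+o(1))\sqrt N$ uniformly in $x$.*

**Comments**

- By the Cauchy–Schwarz inequality, $\|\phi\|_1\le\sqrt{2N-1}$ on $\mathcal D_N$. So the extremal phase gives the worst possible order of mean width.
- Since $\mathcal D_N\subset\mathcal W(N,L)$, Theorem 1 is sharp up to $O(1)$ when $L-N$ is bounded. We do not prove this for unbounded $L-N$.
- The remainders are not evaluated numerically, and we make no claim about the best choice for small $N$.

### 3.3 Diameter of the bands

**Theorem 4** *Let $s>1/2$. There are $N_0(s)$ and constants $c,C>0$, depending only on $s,M,\sigma$, such that for $N\ge N_0(s)$ and all $\phi\in\mathcal D_N$,*
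$$\liminf_{n\to\infty}\frac{D_n(\phi)}{r_n}\ge c\,\|\phi\|_1^{\frac{2s}{1+2s}}(\log N)^{\frac1{1+2s}},\qquad\text{while}\qquad\limsup_{n\to\infty}\frac{D_n(\phi_N^{(1)})}{r_n}\le C\log N.$$

**Comments**

- By Theorem 1, every wavelet of $\mathcal D_N$ loses a factor of order at least $\log N$, whatever the resolution level and the allocation of the error. The function $\phi_N^{(1)}$ loses no more.
- By Theorem 3, the extremal phase loses a factor of order at least $N^{s/(1+2s)}(\log N)^{1/(1+2s)}$.
- This is consistent with Theorem 3 of Tribouley (2004), where the constants may depend on the wavelet.

## 4 Preliminaries

### 4.1 Two inequalities

On the circle, integrals and norms refer to $dy/2\pi$. Hardy's inequality states that $\sum_{l\ge0}|b_l|/(l+1)\le\pi\|\sum_{l\ge0}b_le^{ily}\|_1$ (Duren (1970), Chapter 3). For a real polynomial, a classical device based on the arctangent gains a factor $4/\pi$.

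**Lemma 1** *Let $T=\sum_{|k|\le q}b_ke^{iky}$ be real, with $q\ge2$, and let $p=\lfloor q/2\rfloor$. Then*
$$\|T\|_1\ge\frac4{\pi^2}\sum_{l=0}^{p-1}\Big(1-\frac lp\Big)\frac{|b_{q-l}|}{l+1}.$$

**Proof.** Let $K$ be the Fejér kernel with coefficients $(1-|l|/p)_+$, and let $V=K*(e^{iqy}T)$. By Hardy's inequality and $|b_{-k}|=|b_k|$, the sum in the statement is at most $\pi\|V\|_1$.

Choose $|g|\le1$ with $\int gV=\|V\|_1$, and put $w=e^{iqy}(K*g)$. Then $|w|\le1$ and $\int wT=\|V\|_1$. All the frequencies of $w$ exceed $q/2$, so $\int w^lT=0$ for $l\ge2$.

On the unit disc, $\arctan z=z-z^3/3+\cdots$ has a real part bounded by $\pi/4$ in absolute value. As $T$ is real, for $0<t<1$ we get
$$\frac\pi4\|T\|_1\ge\operatorname{Re}\int T\arctan(tw)=t\|V\|_1.$$
Let $t\to1$. ∎

The next lemma is a dyadic form of the Carlson–Beurling inequality. Put
$$d(\omega)=\delta+\operatorname{dist}(\omega,\{-\pi,\pi\}),\qquad E(t)=t+\frac\delta t+\frac1{\log N}.$$

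**Lemma 2** *Let $g$ be Lipschitz and supported in $[-2\pi,2\pi]$.*

*(i) If $|g|+d|g'|\le E(d)$, then $\Lambda(\mathcal F^{-1}g)\le C$.*

*(ii) If $|g|+d|g'|\le1$, then $\Lambda(\mathcal F^{-1}g)\le C\log N$.*

**Proof.** Suppose first that $g$ is supported in an interval of length $\tau\le1$ and that $|g|+\tau|g'|\le\varepsilon$. For $x\in[0,1]$, the numbers $\mathcal F^{-1}g(x-k)$ are the Fourier coefficients of $e^{i\omega x}g(\omega)$. Parseval's identity gives
$$\sum_k(1+\tau^2k^2)|\mathcal F^{-1}g(x-k)|^2\le C\varepsilon^2\tau.$$
Since $\sum_k(1+\tau^2k^2)^{-1}\le C/\tau$, the Cauchy–Schwarz inequality yields $\Lambda(\mathcal F^{-1}g)\le C\varepsilon$.

In general, a smooth partition of unity splits $g$ into such pieces, with $d\asymp\tau$ on each support and $O(1)$ pieces for each dyadic $\tau\in[\delta,1]$. There are $O(\log N)$ values of $\tau$, and $\sum_\tau E(\tau)\le C$. ∎

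### 4.2 The modulus of the Fourier transform

**Lemma 3** *Let $\phi\in\mathcal W(N,L)$, $\mu=L-N+1$, $\varepsilon=\sqrt{\mu/N}$, $q=\lfloor1/\varepsilon\rfloor$ and $b_k=\Phi(\pi k/q)$. If $\varepsilon$ is smaller than a suitable absolute constant, then*
$$\sum_{|k|\le q}(1-|b_k|^2)+\sum_{|k|>q}|b_k|^2\le C.$$

**Proof.** The polynomial $P'$ is even and equals $(1-x^2)^{N-1}R(x)$, with $\deg R\le2\mu$. Let $R_0=\max_{[-\varepsilon,\varepsilon]}|R|$. Markov's inequality for polynomials gives $|R'|\le4\mu^2R_0/\varepsilon$ on this interval. Hence $|R|\ge R_0/2$ on a subinterval of length $\varepsilon/(8\mu^2)$. On it, $(1-x^2)^{N-1}\ge e^{-2\mu}$ and $P$ varies by at most 1. Therefore
$$R_0\le16\mu^2e^{2\mu}/\varepsilon\le(16e^2)^\mu/\varepsilon.$$

Chebyshev's growth bound gives $|R(y\varepsilon)|\le R_0(2y)^{2\mu}$ for $y\ge1$. So, for an absolute $y_0$ and $y_0\le y\le1/\varepsilon$,
$$|P'(y\varepsilon)|\le\varepsilon^{-1}\big(64e^2y^2e^{-y^2/2}\big)^\mu\le\varepsilon^{-1}e^{-y}.$$
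By integration, $1-P(x)\le Ce^{-x/\varepsilon}$ on $[0,1]$, and $1-P(x)\le(1-x)\varepsilon^{-1}e^{-1/(2\varepsilon)}$ on $[1/2,1]$.

For $|\omega|\le\pi$ we have $\cos(\omega/2)\ge1-|\omega|/\pi$. Thus
$$1-|\Phi(\omega)|^2\le\sum_{j\ge1}\big(1-P(\cos2^{-j}\omega)\big)\le Ce^{-(1-|\omega|/\pi)/\varepsilon}+C\varepsilon^{-1}e^{-1/(2\varepsilon)}.$$
This bounds the first sum. By orthonormality and continuity, $\sum_l|\Phi(\omega+2\pi l)|^2\le1$ for every $\omega$. Grouping the indices modulo $2q$ shows that the second sum is at most the first. ∎

Let $h(\omega)=1$ if $\cos\omega\ge0$, and $h(\omega)=|\sin\omega|$ otherwise.

**Lemma 4** *Let $\phi\in\mathcal D_N$ and $\phi^\flat=\mathcal F^{-1}(\chi\Phi)$.*

*(i) For $\operatorname{Re}x>0$,*
$$P_N(-x)=1-P_N(x)=\kappa(1-x^2)^NG(x)/x,$$
*where $\kappa=c_N/(2N)\asymp\delta$, $G$ is analytic, and $|G(x)-1|\le2(1+|x|^{-2})/N$.*

*(ii) For $0\le x\le1$, $\ c\delta(\delta+x)^{-1}(1-x^2)^N\le P_N(-x)\le\frac12(1-x^2)^N$.*

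*(iii) For each $\eta>0$ there is $c_\eta>0$ such that $|\Phi(\omega)|\le(1+|\omega|)^{-c_\eta N}$ when $|\omega|\ge\pi+\eta$.*

*(iv) $\Lambda(\phi-\phi^\flat)\le C$.*

**Proof.** (i) For $0<x<1$, integration by parts gives
$$1-P_N(x)=2(N-1)c_N\int_x^1(t-x)t(1-t^2)^{N-2}dt.$$
Substitute $t^2=x^2(1+\tau z)$, where $z=x^{-2}-1$. We get the formula with
$$G(x)=\mathbb E\,\frac2{1+\sqrt{1+\tau z}},\qquad\tau\sim\mathrm{Beta}(2,N-1).$$
It extends analytically to $\operatorname{Re}x>0$, where $z\notin(-\infty,-1]$. The bound follows from $|2/(1+\sqrt{1+y})-1|\le|y|$ and $\mathbb E\tau\le2/N$.

(ii) The function $G(x)/x=\mathbb E[2/(x+\sqrt{x^2+\tau(1-x^2)})]$ decreases on $(0,1]$, and $P_N(0)=1/2$. This gives the upper bound. Jensen's inequality gives $G(x)/x\ge(x^2+2/N)^{-1/2}$, hence the lower bound.

(iii) We follow Daubechies (1992), Section 7.1, keeping track of $N$. By (ii), $|\Phi|\le H^N$, where $H(\omega)=\prod_{j\ge1}h(2^{-j}\omega)$ is continuous and does not depend on $N$. For $|\omega|>\pi$, choose $J\ge1$ with $2^{-J}|\omega|\in(\pi/2,\pi]$. The $J$-th factor shows that $H(\omega)<1$.

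Write $h(\omega)=|\cos(\omega/2)|\,p(\omega)$. Then $p\le2$ everywhere, and $p\le\sqrt3$ for $|\omega|\le2\pi/3$. Moreover $p(\omega)p(2\omega)\le3$ for $2\pi/3\le|\omega|\le\pi$. Indeed, up to $3\pi/4$ this product equals $8t(1-t^2)$ with $t=\cos(\omega/2)\le1/2$, and beyond $3\pi/4$ it is at most $2\sqrt2$.

Grouping the factors singly or in pairs gives $\prod_{j\le J}p(2^{-j}\omega)\le2\cdot3^{J/2}$. Also
$$\prod_{j\le J}|\cos(2^{-j-1}\omega)|=\frac{|\sin(\omega/2)|}{2^J|\sin(2^{-J-1}\omega)|}\le\sqrt2\,2^{-J}.$$
So $H$ is bounded by a constant times a negative power of $|\omega|$. Compactness completes the proof.

(iv) By (iii), $\|\phi-\phi^\flat\|_\infty\le Ce^{-cN}$. At a distance $y\ge N$ from $[0,2N-1]$, we have $|\phi^\flat|=|\phi*\mathcal F^{-1}\chi|\le C\sqrt N\,y^{-3}$. Sum these two bounds over a lattice. ∎

### 4.3 The zeros

The limit curve of the zeros is known from the works cited in the introduction. We need in addition a smooth interpolation of the zeros. Put $\rho=\rho(k)=\sqrt{k/N}$.

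**Lemma 5** *There are an absolute integer $k_0$ and smooth functions $x(k),w(k)$ on $[k_0,N/2]$, with $w^2=(1-x)/(1+x)$, such that:*

*(i) For integers $k<N/2$, the $x(k)$ are distinct zeros of $P_N$ in the open first quadrant. If $N$ is even, $x(N/2)$ is a real zero. Apart from these zeros, their conjugates and $-1$, there are $O(1)$ zeros, and they satisfy $|x|\le C\delta$ and $|\operatorname{Im}x|\ge c\delta$.*

*(ii) $|w-1|\le C\rho$, and $|w^{(p)}(k)|\le C\rho k^{-p}$ for $p=1,2$.*

*(iii) $|w\pm u|\ge c(\rho+|1-u|)$ for $0\le u\le3$.*

*(iv) $\operatorname{Arg}\frac{w-1}{w+1}=-\frac{3\pi}4+O(k^{-1/2})$.*

**Proof.** On the strip $0<\operatorname{Im}v<2\pi$, the function $X(v)=\sqrt{1-e^{-v}}$ is analytic and injective, with positive real part. Where $|X|\ge3\delta$, we have $|G(X)-1|\le1/2$. There we define, with principal logarithms,
$$Q(v)=\log(X/\kappa)-\log G(X),\qquad\text{so that }|\operatorname{Im}Q|\le2\pi/3.$$
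By Lemma 4(i), $X(v)$ is a zero of $P_N$ if and only if, for an integer $k$,
$$Nv+Q(v)=2\pi ik.\tag{4}$$

*Solving (4).* Let $k\in[k_0,N/2]$ be real and put $y=2\pi k/N$. On the disc $|v-iy|\le y/2$ we have $|X|\asymp\rho$. If $k_0$ is large, $Q$ is therefore defined on the disc, and $|Q|\le C\log k\le k/10$.

By Rouché's theorem, for each complex $k'$ with $|k'-k|<k/4$, equation (4) with $k'$ in place of $k$ has exactly one solution in the disc. This solution is analytic in $k'$. By uniqueness, these local solutions define a single function $v(k)$, and $v(k)=iy(1+O(k^{-1}\log k))$. Put
$$x=X(v),\qquad w=e^{-v/2}/(1+x).$$
The bound $|w-1|\le C\rho$ holds for complex $k'$ as well, so Cauchy's estimates give (ii).

Up to factors $1+O(k^{-1}\log k)$,
$$x=\sqrt{2\sin(y/2)}\,e^{i(\pi-y)/4},\qquad1+e^{-v/2}=2\cos(y/4)e^{-iy/4}.\tag{5}$$
Since $(w-1)/(w+1)=-x/(1+e^{-v/2})$, this proves (iv).

The first expression in (5) has argument in $[\pi/12,\pi/4]$ if $y\le2\pi/3$, and modulus at least $3^{1/4}$ otherwise. For large $k_0$, it follows that $|x-t|\ge c(\rho+|t|)$ for all $t\in[-1,1]$. Take $t=(1-u^2)/(1+u^2)$. Then $|t|\asymp|1-u|$ and
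$$(w-u)(w+u)=\frac{2(t-x)}{(1+x)(1+t)}.$$
Both factors on the left are bounded, which proves (iii).

*Proof of (i).* For integers $k<N/2$, (4) gives $0<\operatorname{Im}v<\pi$. So the $x(k)$ are in the open first quadrant, and they are distinct because $v$ determines $k$. For $k=N/2$, the map $v\mapsto\bar v+2\pi i$ preserves (4) and the disc, so $x(k)$ is real. At most $2k_0$ zeros other than $-1$ remain.

Let $x\ne-1$ be any zero with $\operatorname{Im}x\ge0$ and $|x|\ge K\delta$, where $K$ is large. We show that it has already been found. Lemma 4(i) excludes $\operatorname{Re}x<0$, and by continuity it excludes $\operatorname{Re}x=0$. So $x=X(v)$ with $0<\operatorname{Im}v\le\pi$, and (4) holds for some integer $k$. Taking imaginary parts gives $0\le k\le N/2$.

From $|1-x^2|^N\le C|x|/\delta$ we get $|x|\le2$, hence $|x|^2\le5|v|$. For large $K$,
$$|Q(v)|\le C\log(N|x|^2)\le N|v|/10.$$
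Thus $2\pi k\ge0.9N|v|$. It follows that $k\ge k_0$ and that $v$ lies in the disc above, so $x=x(k)$.

Finally, $P_N(\delta z)\to\frac12+\pi^{-1/2}\int_0^ze^{-t^2}dt$ locally uniformly in $\mathbb C$, and the limit has no real zero. So the zeros with $|x|\le K\delta$ satisfy $|\operatorname{Im}x|\ge c\delta$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 1

Use the notation of Lemma 3. If $\varepsilon$ is not small, the claim is trivial. Otherwise consider the periodization
$$\tilde\phi(y)=2q\sum_l\phi(qy/\pi+2ql).$$
It is real, its Fourier coefficients are the $b_k$, and its $L^1$ norm on the circle is at most $\|\phi\|_1$.

Let $T$ be its partial sum of degree $q$. Lemma 3 gives $\|\tilde\phi-T\|_1\le\|\tilde\phi-T\|_2\le C$, and also $\sum_{|k|\le q}(1-|b_k|)\le C$. Lemma 1 then yields
$$\|\phi\|_1\ge\frac4{\pi^2}\log q-C.$$
Since $\log q=\frac12\log(N/\mu)+O(1)$, the theorem follows. ∎

### 5.2 Proof of Theorem 2

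Let $\phi=\phi_N^{(\nu)}$ and $\beta=2\pi\nu/\log N$.

#### 5.2.1 The phase of the filter

In (2), the pair of roots $\pm w(k),\mp\overline{w(k)}$ contributes the phase $\pm\theta(u,k)$, where
$$\theta(u,k)=\operatorname{Arg}\frac{w(k)-u}{w(k)+u}.$$
The quotient is not real for $u\ne0$, so $\theta$ is smooth and odd in $u$. A real zero contributes half of such a term. Let $\Theta(u)$ be the sum of all the contributions. For $|\omega|<\pi$,
$$m(\omega)=e^{-i(N-1/2)\omega}|m(\omega)|e^{i\Theta(u)}.$$

For $0\le u\le3$, write $\tau=\delta+|1-u|$ and $[g]=|g(u)|+\tau|g'(u)|$. We have
$$\partial_u\theta=\operatorname{Im}w\,\big(|w-u|^{-2}+|w+u|^{-2}\big),\qquad\partial_k\theta=\operatorname{Im}\Big(\frac{w'}{w-u}-\frac{w'}{w+u}\Big).$$
Since $\rho=\delta\sqrt k\ge\delta$, Lemma 5 gives
$$|\partial_u\theta|\le\frac{C\rho}{(\rho+|1-u|)^2},\qquad[\partial_k^p\theta]\le\frac{C\delta}\tau k^{1/2-p}\quad(p=1,2).\tag{6}$$

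The block starting at $k=k_0+4l$ contributes $\eta_lg_l$, where
$$g_l=\theta(u,k+3)+\theta(u,k+2)-\theta(u,k+1)-\theta(u,k).$$
By Taylor's formula and (6),
$$[g_l]\le\frac{C\delta}\tau k^{-1/2},\qquad[g_{l+1}-g_l]+\Big[g_l-\int_k^{k+4}\partial_k\theta\Big]\le\frac{C\delta}\tau k^{-3/2}.$$
Summation by parts and (3) give $[\sum_l(\eta_l-a_l)g_l]\le C\delta/\tau$. Moreover $|a'(k)|\le C/k$. Hence, up to a remainder $R$ with $[R]\le C\delta/\tau$, the sum $\sum_l\eta_lg_l$ equals
$$\int_{k_0}^{k_1}a\,\partial_k\theta\,dk=a(k_1)\theta(u,k_1)-a(k_0)\theta(u,k_0)-\frac{4\nu}{3\log N}J(u),$$
where
$$J(u)=\int_{k_0}^{k_1}\theta(u,k)\frac{dk}k.$$

As $dk/k=2\,d\rho/\rho$, (6) gives $|J'|\le C/\tau$. Now let $0\le u\le1$. Integrating (6) from 0, and then from 1 with the help of Lemma 5(iv), we get
$$\theta(u,k)=O(\rho/\tau),\qquad\theta(u,k)=-\frac{3\pi}4+O(\tau/\rho+k^{-1/2}).$$
Use the first estimate for $\rho\le\tau$ and the second for $\rho>\tau$. This gives
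$$J(u)=\frac{3\pi}2\log\tau+O(1).$$

A bounded number of terms remain, of two kinds.

- The term $\theta(u,k_0)$ and the phases of the small zeros of Lemma 5(i). For these zeros, $\pm w_x=1-x+O(\delta^2)$. All these terms have derivative $O(\delta/\tau^2)$ on $[0,3]$ and vanish at 0. So they are $O(\delta/\tau)$ on $[0,1]$.
- The terms with $k_1\le k\le N/2$. They have bounded derivative, so each is a constant plus $O(\tau)$.

Altogether, for some real $\theta_1$,
$$\tau|\Theta'|\le C\ \text{ on }[0,3],\qquad|\Theta-\theta_1+\beta\log\tau|+\tau|\Theta'|\le CE(\tau)\ \text{ on }[0,1].\tag{7}$$

#### 5.2.2 The Fourier transform of the scaling function

Let $U(\omega)=\chi(\omega)e^{i(N-1/2)\omega}\Phi(\omega)$. This is the Fourier transform of $\phi^\flat(\cdot+N-1/2)$, and $U(-\omega)=\overline{U(\omega)}$. For $0\le\omega\le3\pi/2$, put $t=\pi-\omega$ and $u=\tan(\omega/4)$. Then $\tau\asymp d(\omega)=\delta+|t|$, and
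$$U(\omega)=\chi(\omega)S(\omega)e^{i\Theta(u)}W(\omega),\qquad S(\omega)=\sqrt{P_N(\sin(t/2))},$$
where $W$ collects the factors with $j\ge2$.

By Lemma 4(ii) and the formula for $P_N'$,
$$|S-1_{\{t\ge0\}}|+\delta|S'|\le Ce^{-cNt^2}.$$
The factors of $W$ are evaluated at $2^{-j}\omega\le3\pi/8$. By (7) and the formula for $P_N'$, the $j$-th factor has derivative $O(2^{-j})$. By Lemma 4(ii), $|W|=1+O(e^{-cN})$. Thus $|W'|\le C$, and $W$ is a unimodular constant plus $O(d)$.

Combining these facts with (7), we find a real $\theta_2$ such that
$$|U-e^{i\theta_2}d^{-i\beta}1_{\{t\ge0\}}|+d|U'|\le CE(d).\tag{8}$$
In particular, on the whole line,
$$|U|+d|U'|\le C.\tag{9}$$

Consider the Lipschitz function
$$Z(t)=t^{-i\beta}(e^{-t}-e^{-t/\delta})1_{\{t>0\}}.$$
Direct differentiation shows that $e^{i\theta_2}\chi(4t)Z(t)$ also satisfies (8) in place of $U$. Lemma 2(i) therefore applies to
$$U(\omega)-e^{i\theta_2}\chi(4(\pi-\omega))Z(\pi-\omega)-e^{-i\theta_2}\chi(4(\pi+\omega))\overline{Z(\pi+\omega)}.$$
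Also, $(1-\chi(4t))Z(t)$ stays bounded in the Schwartz space as $N$ varies. Together with Lemma 4(iv), this shows that, up to a function whose $\Lambda$ is $O(1)$, $\phi(x+N-1/2)$ equals
$$\frac1\pi\operatorname{Re}\Big(e^{i(\theta_2+\pi x)}\int_0^\infty Z(t)e^{-itx}dt\Big).$$

#### 5.2.3 Summation

The last integral is
$$\Gamma(1-i\beta)\big\{(1+ix)^{-1+i\beta}-(\delta^{-1}+ix)^{-1+i\beta}\big\}.$$
We sum over $x\in x_0+\mathbb Z$.

For $|x|>1/\delta$, the integral is $O(\delta^{-1}x^{-2})$. For $|x|\le1/\delta$, its second term is $O(\delta)$. These terms contribute $O(1)$, and so do the points $|x|<1$. For $1\le|x|\le1/\delta$, the first term is
$$\frac{|x|^{i\beta}}{ix}\big(1+O(\beta+|x|^{-1})\big),$$
and the errors contribute $O(\beta\log N+1)=O(1)$.

What remains is the sum of $|\sin(\theta_2+\pi x_0+\beta\log|x|)|/(\pi|x|)$. Comparison with an integral gives
$$\lambda_\phi(x_0+N-1/2)=\frac2\pi\int_0^{\frac12\log N}|\sin(\theta_2+\pi x_0+\beta y)|\,dy+O(1).$$
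If $\nu=0$, the integrand is constant. If $\nu=1$, then $\beta y$ runs exactly over $[0,\pi]$, so the mean of the integrand is $2/\pi$ for every $x_0$. This proves both formulas. The statement on the minima follows from Theorem 1. ∎

### 5.3 Proof of Theorem 3

We follow the stationary phase approach of Shen and Strang (1998), and control the degenerate frequencies in $\ell^2$.

*The limit phase.* The polynomial $\sum h_kz^k$ is outer. So $m=|m|e^{-iN\vartheta_N}$ on $(-\pi,\pi)$, where $\vartheta_N$ is the conjugate function of $N^{-1}\log|m|$.

By Lemma 4(ii), $N^{-1}\log|m|-\log h\to0$ uniformly. By the formula for $P_N'$, all the derivatives of this difference also tend to 0 on compact subsets of $(-\pi/2,\pi/2)$. The conjugation kernel is smooth off the diagonal. Hence, on these subsets, $\vartheta_N$ converges with all its derivatives to
$$\vartheta(\omega)=\frac1{2\pi}\int_{\pi/2}^\pi\log(\sin\xi)\Big(\cot\frac{\omega-\xi}2+\cot\frac{\omega+\xi}2\Big)d\xi.$$
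Differentiating and integrating by parts, we get
$$\vartheta'(\omega)=\frac1\pi\int_0^{\pi/2}\frac{\cos\xi}{\cos\xi+\cos\omega}d\xi\in(0,1/2),\qquad\vartheta''=g_D.$$
On compact subsets of $(-\pi,\pi)$, it follows that $\Phi=e^{-iN\Psi_N}$ up to an exponentially small error. Here $\Psi_N$ converges with all its derivatives to $\Psi=\sum_{j\ge1}\vartheta(2^{-j}\cdot)$. On $(0,\pi)$ we have $\Psi''>0$ and $0<\Psi'<1/2$.

*The degenerate frequencies.* Fix a small $\eta>0$. Let $0\le\chi_\eta\le1$ be smooth and even, supported in $\eta\le|\omega|\le\pi-\eta$ and equal to 1 on $2\eta\le|\omega|\le\pi-2\eta$. Write $\phi=\phi_1+\phi_2+\phi_3$, where
$$\mathcal F\phi_1=\chi_\eta\Phi,\qquad\mathcal F\phi_3=\Phi1_{\{|\omega|>\pi+\eta\}}.$$
We sum over the at most $2N$ points $y\in(x+\mathbb Z)\cap[0,2N-1]$.

By Lemma 4(iii), $\phi_3$ contributes $o(1)$. The function $\mathcal F\phi_2$ is bounded by 1 and supported in three intervals of length $O(\eta)$. By Parseval's identity and the Cauchy–Schwarz inequality, $\phi_2$ contributes at most $C\sqrt{\eta N}$.

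*The main term.* From now on constants may depend on $\eta$. Suppose that $y=N\Psi_N'(\omega_y)$ with $\omega_y\in[\eta/2,\pi-\eta/2]$. The phases are bounded in $C^\infty$ and uniformly nondegenerate near this interval. The stationary phase formula (Hörmander (1983), Theorem 7.7.5) therefore gives, uniformly,
$$\phi_1(y)=\Big(\frac2{\pi N\Psi_N''(\omega_y)}\Big)^{1/2}\chi_\eta(\omega_y)\cos\Omega(y)+O(N^{-1}),$$
where $\Omega(y)=y\omega_y-N\Psi_N(\omega_y)-\pi/4$. For the other $y$, integration by parts gives $\phi_1(y)=O(N^{-1})$.

We have $\Omega'(y)=\omega_y$ and $\Omega''=O(1/N)$. For a fixed integer $p$, put
$$e_p(\omega)=\sup_z\Big|\frac1p\sum_{l=0}^{p-1}|\cos(z+l\omega)|-\frac2\pi\Big|.$$
This function is continuous and bounded by 1. By equidistribution, it tends to 0 as $p\to\infty$ whenever $\omega/\pi$ is irrational.

Group the points $y$ into runs of $p$ consecutive points. Since $dy=N\Psi_N''\,d\omega$, we obtain Riemann sums. Uniformly in $x$,
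$$N^{-1/2}\sum_y|\phi_1(y)|=\Big(\frac2\pi\Big)^{3/2}\int_0^\pi\chi_\eta\sqrt{\Psi''}+O\Big(\int_0^\pi e_p\Big)+o(1).$$
Let $N\to\infty$, then $p\to\infty$, then $\eta\to0$. ∎

### 5.4 Proof of Theorem 4

Here $c,C$ may depend on $s,M,\sigma$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\phi$ fixed.

Let $\Pi_jf=\sum_{k\in\mathbb Z}\alpha_{j,k}\phi_{j,k}$. For $g=\phi$ or $g=\phi^\flat$, put $K_g(x,y)=\sum_kg(x-k)g(y-k)$, so that $K_\phi$ is the kernel of $\Pi_0$. Poisson summation gives
$$\int K_g(x,y)e^{i\omega y}dy=\overline{\mathcal Fg(\omega)}\sum_l\mathcal Fg(\omega+2\pi l)e^{i(\omega+2\pi l)x}.\tag{10}$$

As $\phi$ is Lipschitz, the Riemann sum error in $\mathbb E\hat\alpha_{j,k}$ is at most a constant, depending on $\phi$, times $2^{j/2}n^{-1}+2^{-j/2}n^{-(s\wedge1)}$. So, uniformly in $j$, $k$ and $f$,
$$\mathbb E\hat\alpha_{j,k}=\alpha_{j,k}+o(n^{-1/2}),\qquad\operatorname{Var}\hat\alpha_{j,k}=(1+o(1))\sigma^2/n.\tag{11}$$

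#### 5.4.1 Lower bound

Consider a valid band, with diameter $D$.

*The variance term.* Take $f=0$. Call $k$ *short* if $\ell_k\le\sigma\sqrt{n^{-1}\log2^j}$. By (11), for large $n$, the interval of a short index fails with probability at least $2^{-2j/3}$. The $\hat\alpha_{j,k}$ with $k$ in one class modulo $2N$ are independent. Hence there are at most $2N2^{2j/3}\log(1/\gamma)=o(2^j)$ short indices. Averaging the width of (1) over $[A,B]$, we get, for large $n$,
$$D\ge\sigma\|\phi\|_1\sqrt{n^{-1}2^j\log2^j}.\tag{12}$$

*The bias term.* By (11) and (12), the centre of $I(x)$ has mean $\Pi_jf(x)+o(D)$ and standard deviation $o(D)$. For large $n$, validity therefore forces $|f-\Pi_jf|\le D$ on $[A,B]$, for all $f\in H(s,M)$.

We test this on Fejér's polynomial. With $q=\lfloor\sqrt N\rfloor$, let
$$F(x)=\sum_{l=1}^q\frac{\cos(\pi(1-l/q)x)-\cos(\pi(1+l/q)x)}l=2\sin(\pi x)\sum_{l=1}^q\frac{\sin(\pi lx/q)}l.$$
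It is bounded by an absolute constant, and its frequencies lie in $[-2\pi,2\pi]$. By Bernstein's inequality for derivatives, $f_z=c2^{-js}F(2^j\cdot-z)$ belongs to $H(s,M)$. Also $f_z(2^{-j}z)=0$.

By (10), the mean of $\Pi_jf_z(2^{-j}z)$ over $z$ in a unit interval contained in $2^j[A,B]$ is
$$c2^{-js}\sum_{l=1}^q\frac{|\Phi(\pi-\pi l/q)|^2-|\Phi(\pi+\pi l/q)|^2}l.$$
By Lemma 3, the sum is at least $\log q-C$. For large $N$, we obtain
$$D\ge c2^{-js}\log N.\tag{13}$$

If $2^j\le n^{1/(2+4s)}$, then (13) makes $D/r_n$ tend to infinity. Otherwise $\log2^j\ge c\log n$. In that case, multiply (12) raised to the power $2s/(1+2s)$ by (13) raised to the power $1/(1+2s)$. The powers of $2^j$ cancel, and the lower bound follows.

#### 5.4.2 Upper bound

Let $\phi=\phi_N^{(1)}$. We first show that
$$\sup_x\int|K_\phi(x,y)|\,dy\le C\log N.\tag{14}$$
By Theorem 2 and Lemma 4(iv), replacing $\phi$ by $\phi^\flat$ changes the integral by at most
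$$\Lambda(\phi-\phi^\flat)\big(\Lambda(\phi)+\Lambda(\phi^\flat)\big)\le C\log N.$$
For $g=\phi^\flat$, only the terms $|l|\le1$ remain in (10). Each is a unimodular constant times $e^{i\omega x}\overline{U(\omega)}U(\omega+2\pi l)$. By (9) and Lemma 2(ii), its inverse transform has $L^1$ norm $O(\log N)$. This proves (14).

Now let $f\in H(s,M)$, $\tilde f=f(2^{-j}\cdot)$ and $\zeta=\mathcal F^{-1}(\chi(5\,\cdot))$. Convolution with $\zeta$ reproduces polynomials, so $\|\tilde f-\zeta*\tilde f\|_\infty\le C2^{-js}$. Write
$$(\mathrm{Id}-\Pi_0)(\zeta*\tilde f)(x)=\int R_x(y)\tilde f(y)\,dy.$$
The kernel $R_x$ has three properties.

- Its Fourier transform is supported in $[-1,1]$. By (10), orthonormality and Lemma 4(iii), this transform is $O(e^{-cN})$. Hence $|R_x|\le Ce^{-cN}$.
- For $|y-x|\ge4N$, (14) and the decay of $\zeta$ give $|R_x(y)|\le C\log N\,|y-x|^{-s-2}$.
- It annihilates the polynomials of degree less than $N$.

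The first two properties give $\int|R_x(y)||y-x|^sdy\le C$. For $N>s$, the third lets us subtract the Taylor polynomial of $\tilde f$ at $x$. So the integral above is at most $C2^{-js}$ in absolute value. Applying (14) to $\tilde f-\zeta*\tilde f$, we conclude that
$$\|f-\Pi_jf\|_\infty\le C2^{-js}\log N.$$

Take $b$ equal to this bound, $2^j\asymp(n/\log n)^{1/(1+2s)}$ and $\ell_k=2\sigma\sqrt{\log n/n}$. By (11) and the Bonferroni inequality, all the coefficient intervals hold with probability tending to 1, uniformly in $f$. On this event the band contains $f$. By Theorem 2, its diameter is at most
$$2b+4\sigma\Lambda(\phi)\sqrt{2^j\log n/n}\le Cr_n\log N.\qquad∎$$

## References

[1] Bull, A.D. Honest adaptive confidence bands and self-similar functions. *Electron. J. Statist.* **6** (2012) 1490-1516.

[2] Daubechies, I. *Ten Lectures on Wavelets.* SIAM, Philadelphia (1992).

[3] Daubechies, I. Orthonormal bases of compactly supported wavelets II. Variations on a theme. *SIAM J. Math. Anal.* **24** (1993) 499-519.

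[4] Daubechies, I., DeVore, R. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* **158** (2003) 679-710.

[5] Duren, P.L. *Theory of $H^p$ Spaces.* Academic Press (1970).

[6] Giné, E., Nickl, R. Confidence bands in density estimation. *Ann. Statist.* **38** (2010) 1122-1170.

[7] Hall, P., Titterington, D.M. On confidence bands in nonparametric density estimation and regression. *J. Multivariate Anal.* **27** (1988) 228-254.

[8] Hörmander, L. *The Analysis of Linear Partial Differential Operators I.* Springer (1983).

[9] Kateb, D., Lemarié-Rieusset, P.G. Asymptotic behavior of the Daubechies filters. *Appl. Comput. Harmon. Anal.* **2** (1995) 398-399.

[10] Nielsen, M. Mean size and Schauder-basis properties of Daubechies wavelet packets. arXiv:2609.32904 (2026).

[11] Shen, J., Strang, G. Asymptotic analysis of Daubechies polynomials. *Proc. Amer. Math. Soc.* **124** (1996) 3819-3833.

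[12] Shen, J., Strang, G. Asymptotics of Daubechies filters, scaling functions, and wavelets. *Appl. Comput. Harmon. Anal.* **5** (1998) 312-331.

[13] Spektor, S., Zhuang, X. Explicit Bernstein type inequalities for wavelet coefficients in $L_p(\mathbb R^n)$. arXiv:1708.08520 (2017).

[14] Temme, N.M. Asymptotics and numerics of zeros of polynomials that are related to Daubechies wavelets. *Appl. Comput. Harmon. Anal.* **4** (1997) 414-428.

[15] Tribouley, K. Adaptive simultaneous confidence intervals in non-parametric estimation. *Statist. Probab. Lett.* **69** (2004) 37-51.

[16] Tsybakov, A.B. *Introduction to Nonparametric Estimation.* Springer (2009).
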